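# Sharp Limits of Layer-wise and Neuron-wise Quadratic Constraints for Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two limits are proved for the analysis of neural network controllers by local quadratic constraints. The first applies to every linear plant that is not asymptotically stable. Each hidden layer is assigned an angle, determined by its narrowest local sector. A static layer-wise certificate requires these angles to sum to less than $\pi/2$. A dynamic certificate of any order requires a sum below $\pi$, provided it does not couple layers and admits the linear gains in the sectors. Both constants are best possible, and the off-by-one constraint already approaches the second. The second limit concerns a mass with small damping $\varepsilon$, controlled by a fixed bias-free $\tanh$ network with positive weights, unit gain at the origin and at least two hidden layers (a rank-one case excepted). This loop is globally asymptotically stable. However, the largest certifiable activation range has order $\varepsilon^{1/2}$ with sector constraints, and order $\varepsilon^{1/4}$ with all neuron-wise integral quadratic constraints that $\tanh$ satisfies. One step of memory attains the latter order. With one hidden layer there is no such limit.

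## I. Introduction

Quadratic constraints make the stability analysis of a loop with a neural network (NN) controller a semidefinite program. Yin, Seiler and Arcak [1] restrict the first-layer activation inputs to a box of half-width $\delta_v$ and propagate the box through the network [3]. They then bound each neuron by a local sector. A linear matrix inequality (LMI) yields an ellipsoid inside the region of attraction (ROA), and the box confines this ellipsoid. They also describe the neurons by the off-by-one integral quadratic constraint (IQC) [2], [4]. In their vehicle example this raises the largest feasible $\delta_v$ from $0.67$ to $1.4$.

Richer constraints have followed. Acausal Zames–Falb multipliers are applied to NN controllers in [5], and full-block multipliers are developed in [6]. Kharitenko [7] shows that even a single slope-restricted nonlinearity has useful multipliers outside the Zames–Falb class. Constraints specific to the activation appear in [8], [9]. Known limitations, such as those of the circle criterion [10] and of Zames–Falb multipliers [11], concern a particular multiplier class. They do not say how much a better description of the neurons could achieve.

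This paper answers that question in two settings. Theorem 1 shows that, for an unstable plant, layer-wise dynamic multipliers that admit the linear gains in the sectors need a total sector angle below $\pi$. Static ones need a total below $\pi/2$. Theorem 2 shows that the LMIs of [1] approach both constants. Theorem 3 treats a lightly damped plant with a positive $\tanh$ network. It determines, up to constant factors, the best range that *any* neuron-wise IQC for $\tanh$ can certify. Under a generic condition on the weights, the same upper bound holds for full-block and repeated-nonlinearity Zames–Falb multipliers.

Both limits have one cause. A dynamic multiplier can express that a neuron shifts no phase. Constraints imposed on separate neurons or layers cannot express that the whole network shifts no phase. They also admit Hermitian matrix gains, whose products can have complex eigenvalues.

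Several ingredients are borrowed. Testing multipliers on lifted systems follows the duality arguments of [12], [13]. The addition of angles in the static case is the idea behind the secant criterion [14]. Rotation by products of positive definite matrices is studied in [15], [16], and the phase used below is Pancharatnam's geometric phase [17]. Higher harmonics are eliminated as in [18]. The contributions here are the threshold $\pi$, its sharpness, and the exponent $1/4$.

Section II treats unstable plants, Section III treats the lightly damped plant, and Section IV gives examples.

*Notation:* $\mathrm i$ is the imaginary unit and $\langle a,b\rangle=a^*b$. A matrix is Schur if its eigenvalues lie in the open unit disk. A superscript $+$ denotes the next time step. $\Pi(z)[v,w]$ is the Hermitian form of $\Pi(z)$ evaluated at the stacked vector $(v,w)$.

## II. Limits for Unstable Plants

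### A. Problem Formulation

In deviations from an equilibrium, the plant and the NN with $\ell$ hidden layers are

$$x^+=Ax+Bu,\quad v^1=W^1x,\quad v^i=W^iw^{i-1},\quad u=W^{\ell+1}w^\ell. \tag{1}$$

Neuron $j$ maps $v_j$ to $w_j$. Let $[\alpha_j,\beta_j]$ be its tightest sector on its input interval, with $\alpha_j\ge0$ and $\beta_j>0$. For bias-free $\tanh$ the interval is $[-\bar v_j,\bar v_j]$ and the sector is $[\tanh(\bar v_j)/\bar v_j,\,1]$. Interval bound propagation then reads $\bar v^1=\delta_v\mathbf 1$ and $\bar v^{i}=|W^{i}|\tanh(\bar v^{i-1})$.

Let $\zeta$ collect $x$ and the states of the stable IQC filters, and let $Q(\zeta,w)$ be a weighted sum of constraints. The LMIs of [1] ask for a positive definite quadratic form $V$ with

$$V(\zeta^+)-V(\zeta)+Q(\zeta,w)<0\quad\text{for all }(\zeta,w)\ne0. \tag{2}$$

The ellipsoid $\{V\le1\}$ must also lie in $\{|W^1x|\le\delta_v\mathbf 1\}$. This can always be arranged by scaling $V$ and $Q$.

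Let $\Pi(z)$ be the real-rational multiplier associated with $Q$. Evaluating (2) on complex vectors with $\zeta^+=z\zeta$ gives

$$\Pi(z)[v,w]<0\quad\text{whenever } |z|=1,\ (x,w)\neq0,\ zx=Ax+Bu, \tag{3}$$

with $v,u$ as in (1). The negative results for dynamic multipliers below use (3) rather than (2), so they also cover soft and acausal IQCs.

Let $D_i$ be the diagonal matrix of the $\beta_j$ in layer $i$, and put $K:=W^{\ell+1}D_\ell W^\ell\cdots D_1W^1$.

**Definition 1.** Let $\kappa_1,\dots,\kappa_\ell\in[0,1]$. A *layer-wise certificate* is a multiplier $\Pi=\sum_i\Pi_i(z)[v^i,w^i]$ such that (3) holds, $A+BK$ is Schur, and

$$\Pi_i(z)[v,tD_iv]\ge0\quad\text{for all }|z|=1,\ t\in[\kappa_i,1],\ v\text{ complex}. \tag{4}$$

It is *static* if $\Pi$ is constant and (2) holds with $\zeta=x$. The *angle* of layer $i$ is

$$\gamma_i:=\arcsin\frac{1-\kappa_i}{1+\kappa_i},\qquad\text{so that}\quad \cos\gamma_i=\frac{2\sqrt{\kappa_i}}{1+\kappa_i}.$$

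Take $\kappa_i$ to be the largest ratio $\alpha_j/\beta_j$ in layer $i$. Then (4) holds for every IQC on layer $i$ that is satisfied by the constant gains in the local sectors. This includes sector, off-by-one and Zames–Falb multipliers, those of [7], and full-block multipliers within a layer. For such hard IQCs, (2) applies to the linear controller $K$, so $A+BK$ is Schur.

### B. Matrix Gains

**Lemma 1.** Let $a,b\in\mathbb C^2$ be unit vectors with $\langle a,b\rangle$ real and at least $\cos\gamma_i$. There is a Hermitian $T$ with spectrum in $[\kappa_i,1]$ and $Ta=\sqrt{\kappa_i}\,b$.

*Proof.* Put $m=(1+\kappa_i)/2$ and $h=\sqrt{\kappa_i}\,b-ma$. Then

$$|h|^2=\kappa_i+m^2-2m\sqrt{\kappa_i}\langle a,b\rangle\le m^2-\kappa_i=(1-\kappa_i)^2/4.$$

Since $\langle a,h\rangle$ is real, a Householder reflection or the identity, say $U$, satisfies $|h|Ua=h$. Take $T=mI+|h|U$. ∎

Suppose $d_i=T_id_{i-1}$ in $\mathbb C^2$, where each $T_i$ is Hermitian with spectrum in $[\kappa_i,1]$. Given a complex $x$, let $\tilde v^i,\tilde w^i$ be the signals of the linear network $\tilde w^i=D_i\tilde v^i$ with input $x$. For $\nu=1,2$ define

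$$x_\nu=d_{0,\nu}\,x,\quad v^i_\nu=d_{i-1,\nu}\,\tilde v^i,\quad w^i_\nu=d_{i,\nu}\,\tilde w^i,\quad u_\nu=d_{\ell,\nu}\,Kx. \tag{5}$$

These satisfy the network relations in (1).

**Lemma 2.** If (4) holds, then $\sum_\nu\Pi_i(z)[v^i_\nu,w^i_\nu]\ge0$ for each $i$.

*Proof.* The sum depends on $d_{i-1}$ and $d_i$ only through their Gram matrix. It can therefore be computed in an orthonormal eigenbasis of $T_i$. In that basis each term is nonnegative by (4). ∎

### C. Angle Condition

**Theorem 1.** Suppose $A$ has an eigenvalue of modulus at least one. Then:

(i) every static layer-wise certificate has $\sum_i\gamma_i<\pi/2$;

(ii) every layer-wise certificate has $\sum_i\gamma_i<\pi$.

*Proof.* (i) Otherwise choose $\theta_i\in[0,\gamma_i]$ with sum $\pi/2$. Let $a_i\in\mathbb R^2$ be the unit vector at angle $\theta_1+\dots+\theta_i$. By Lemma 1, the vectors $d_i=\sqrt{\kappa_1\cdots\kappa_i}\,a_i$ can be used in (5), and $d_\ell\perp d_0$.

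Let $x$ be an eigenvector of $A$ for an eigenvalue of modulus at least one. Sum the Hermitian extension of (2) over $\nu$. Lemma 2 and the orthogonality give

$$V(Ax)+|d_\ell|^2V(BKx)-V(x)<0.$$

This contradicts $V(Ax)\ge V(x)$.

(ii) Call $g\in\mathbb C$ *attainable* if $d_\ell=gd_0\,$ for some choice of the $T_i$ and some $d_0\ne0$. For attainable $g$, the matrix $A+gBK$ has no eigenvalue $z$ on the unit circle. Indeed, an eigenvector $x$ would give $zx_\nu=Ax_\nu+Bu_\nu$ in (5), and (3) would contradict Lemma 2.

Put $g_0=\prod_i\sqrt{\kappa_i}$. Scalar matrices $T_i$ attain every $g\in[g_0,1]$. Since $A+BK$ is Schur, continuity shows that $A+g_0BK$ is Schur. Hence $g_0>0$, and every $\gamma_i<\pi/2$.

Suppose $\sum_i\gamma_i\ge\pi$. Choose $\theta_i\in[0,\gamma_i]$ with sum $\pi$, and put $\sigma_i=\theta_1+\dots+\theta_i$. For $\rho\in[0,1]$ define the unit vectors

$$b_i=\big(\sqrt\rho\,e^{\mathrm i\sigma_i},\ \sqrt{1-\rho}\,e^{-\mathrm i\sigma_i}\big),\qquad i=0,\dots,\ell.$$

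Then $b_\ell=-b_0$ and $\langle b_{i-1},b_i\rangle=\cos\theta_i+\mathrm i(2\rho-1)\sin\theta_i$. This number has modulus at least $\cos\gamma_i$, and its argument is

$$\chi_i=\arctan\big((2\rho-1)\tan\theta_i\big).$$

Consecutive vectors $a_i=e^{-\mathrm i(\chi_1+\dots+\chi_i)}b_i$ therefore satisfy the hypothesis of Lemma 1. It follows that $-g_0e^{-\mathrm i\sum\chi_i}$ is attainable.

As $\rho$ goes from $0$ to $1$, the sum $\sum\chi_i$ goes from $-\pi$ to $\pi$. Thus the whole circle $|g|=g_0$ is attainable, and by continuity $A+gBK$ is Schur on it. Since $(A+gBK)^k$ is a polynomial in $g$,

$$A^k=\frac1{2\pi}\int_0^{2\pi}(A+g_0e^{\mathrm i\theta}BK)^k\,d\theta\ \longrightarrow\ 0\quad(k\to\infty).$$

The convergence of the integrand is uniform by compactness. This contradicts the assumption on $A$. ∎

**Corollary 1.** Let $A$ be as in Theorem 1. Consider a bias-free $\tanh$ network in which every row of $W^2,\dots,W^\ell$ has $1$-norm at least $L>1$. If a layer-wise certificate exists for the sectors given by interval bound propagation, then $\min(\delta_v,L)\le C_LL^{-\ell}$, where $C_L$ depends only on $L$.

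*Proof.* Put $b_1=\min(\delta_v,L)$ and $b_{i+1}=L\tanh b_i$. All intervals in layer $i$ have half-width at least $b_i$. Hence the angles $\gamma_i'$ of $\kappa_i':=\tanh(b_i)/b_i$ sum to less than $\pi$.

Let $\gamma_L$ be the angle of $\kappa_L:=\tanh(L)/L$, so that $\gamma'_i\le\gamma_L$. The function $-\log\kappa=2\operatorname{artanh}(\sin\gamma)$ is convex in $\gamma$ and vanishes at zero. Therefore

$$\kappa_L^{\pi/\gamma_L}\le\prod_i\kappa_i'=\frac{b_{\ell+1}}{L^\ell b_1}\le\frac{L^{1-\ell}}{b_1}.\qquad∎$$

**Remark 1.** Theorem 1(ii) also covers neuron-wise IQCs that hold only for bias-free $\tanh$, under the customary sign condition $\Pi_j(z)[0,1]\le0$. Average such an IQC along $v_j=a\cos\omega k$, with $a\le\bar v_j$ and $\omega/\pi$ irrational. The higher harmonics contribute nonpositive terms. Thus $\Pi_j(e^{\mathrm i\omega})[1,\mathcal N(a)]\ge0$, where $\mathcal N$ is the describing function of $\tanh$. By continuity, (4) holds with $\kappa_i$ the largest $\mathcal N(\bar v_j)$ in layer $i$.

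### D. Sharpness

Consider a bias-free $\tanh$ neuron with sector $[\alpha,1]$ and slopes in $[m,1]$, where $0<m<1$. Write $e=v-w$. The sector and off-by-one constraints of [1] are

$$Q^{\rm sec}=e\,(w-\alpha v),\qquad Q^{\rm off}=(\psi+e)(w-mv),\qquad \psi^+=-e.$$

Let $\vartheta=m/(1-m)$ and $F=(v+\psi)^2+\vartheta\psi^2$, which is positive definite in $(v,\psi)$. Expanding with $w-mv=(1-m)w-me$ gives

$$F^+-F+\tfrac{2}{1-m}Q^{\rm off}=2w(v^+-v)+(v^+-v)^2-(1+\vartheta)(\psi+e)^2. \tag{6}$$

**Theorem 2.** Let $\gamma_1,\dots,\gamma_\ell\in(0,\pi/2)$. There are a bias-free $\tanh$ network of width one and a $\delta_v$ giving exactly these angles, with the following properties.

(i) If $\sum_i\gamma_i<\pi/2$, then for some unstable scalar plant (2) is feasible with sector constraints.

(ii) If $\sum_{i\ge2}\gamma_i<\pi/2$, then for some unstable scalar plant (2) is feasible with sector constraints and an off-by-one IQC on the first neuron.

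In particular, for every $\ell\ge2$ neither constant in Theorem 1 can be lowered.

*Proof.* Choose $\bar v_i$ with $\tanh(\bar v_i)/\bar v_i=\kappa_i$. Set $\delta_v=\bar v_1$, $W^1=W^{\ell+1}=1$, and $W^{i}=\bar v_{i}/\tanh\bar v_{i-1}$ for $2\le i\le\ell$. The plant is $x^+=x+h(\rho x-u)$ with $h,\rho>0$. Write $w^0=x$.

Let $n=0$ in case (i) and $n=1$ in case (ii). We claim that, for some $\lambda_i\ge0$, the form

$$-2w^nw^\ell+\sum_{i>n}\lambda_iQ_i^{\rm sec} \tag{7}$$

is negative definite in $(w^n,\dots,w^\ell)$. Otherwise the theorem of alternatives for LMIs gives real *vectors* $w^n,\dots,w^\ell$, not all zero, such that $\langle w^n,w^\ell\rangle\le0$ and

$$(1+\kappa_i)\langle v^i,w^i\rangle\ge|w^i|^2+\kappa_i|v^i|^2\qquad(i>n).$$

These inequalities force all the vectors to be nonzero, with an angle of at most $\gamma_i$ between $w^{i-1}$ and $w^i$. The angle between $w^n$ and $w^\ell$ is then below $\pi/2$, a contradiction.

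In case (i), take $V=x^2/h$. The left side of (2) tends to (7) as $h,\rho\to0$.

In case (ii), first add $\lambda_1Q_1^{\rm sec}$ to (7), with $\lambda_1>0$ small. Its coefficient of $x^2$ is negative, so the sum is negative definite in $(x,w)$. Take $V=F/h$ for the first neuron, and give $Q^{\rm off}$ the weight $2/(h(1-m))$. By (6), the left side of (2) equals that sum plus

$$2\rho xw^1+h(\rho x-w^\ell)^2-(1+\vartheta)(\psi+e)^2/h.$$

The total is negative definite in $(x,w,\psi)$ for small $h$ and $\rho$. ∎

## III. Limits for a Lightly Damped Plant

### A. Problem Formulation

Theorem 1(ii) places no restriction on a two-layer $\tanh$ network. This section shows that a limit already appears at two layers, and that it survives all neuron-wise IQCs for $\tanh$. The plant is a sampled mass with position $y$, velocity $s$ and friction $\varepsilon\in(0,1]$:

$$s^+=\frac{s-\varepsilon u}{1+\varepsilon^2},\qquad y^+=y+\varepsilon s^+. \tag{8}$$

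**Assumption 1.** The controller $u=\mathcal K(y)$ is a bias-free $\tanh$ network with positive weights and $\mathcal K'(0)=1$. It does not depend on $\varepsilon$, and its intervals are obtained by interval bound propagation.

The network is called *nondegenerate* if $\ell\ge3$, or if $\ell=2$ and $\operatorname{rank}W^2\ge2$. Its half-widths satisfy $C^{-1}\min(\delta_v,1)\le\bar v_j\le C\delta_v$. Here and below, $C$ denotes constants that depend only on the network.

Two classes of multipliers are considered.

**Definition 2.** *Class T* consists of the sums $\sum_j\Pi_j(z)[v_j,w_j]$ with the following property. For every real periodic $v_j$ with $|v_j|\le\bar v_j$, of period $q$ say, and $w_j=\tanh v_j$, the Fourier coefficients satisfy

$$\sum_{h=0}^{q-1}\Pi_j(e^{2\pi\mathrm ih/q})[\hat v_j(h),\hat w_j(h)]\ge0. \tag{9}$$

*Class S* consists of the sums of multipliers of three types:

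- (S1) neuron-wise multipliers that are nonnegative for every constant gain in the local sector;
- (S2) multipliers that are real symmetric at each $|z|=1$, and nonnegative on $w=Dv$ for every diagonal $D$ with entries in the local sectors;
- (S3) forms $\operatorname{Re}\langle w_J-mv_J,\,M(z)(v_J-w_J)\rangle$, where $J$ is any set of neurons and $m$ is a lower slope bound for all of them. Here $M(z)=\sum_kM_kz^{-k}$, and each $(M_0)_{jj}$ is at least the sum of the moduli of all other coefficients in row $j$, and likewise for column $j$.

Every hard or soft IQC satisfied by $\tanh$ on $[-\bar v_j,\bar v_j]$ gives (9), by averaging over a long horizon. No bound on its order and no sign condition is imposed. Type (S2) contains the full-block circle and Yakubovich multipliers. Type (S3) contains the Zames–Falb multipliers for repeated nonlinearities [5], [6]. Both types may couple different layers.

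### B. NN Representation

With $e=v-w$, the linear relations of the network become

$$v=cy-Ne,\qquad u=y-p^\top e. \tag{10}$$

The blocks are $c^i=W^i\cdots W^1$, $(p^i)^\top=W^{\ell+1}\cdots W^{i+1}$, and $N^{ik}=W^i\cdots W^{k+1}$ for $k<i$. The other blocks of $N$ vanish. Put $R=\operatorname{diag}(p_j/c_j)$. Since $\mathcal K'(0)=1$, we have $(p^i)^\top c^i=1$, and $(p^i)^\top N^{ik}c^k=1$ for $k<i$. In particular $p^\top c=\ell$.

At $z=e^{\mathrm i\omega}$ the plant (8) gives $u=g(z)y$, where

$$g(z)=(1+2/\varepsilon^2)(1-\cos\omega)-\mathrm i\sin\omega .$$

From now on multipliers are written in the variables $(v,e)$. Condition (3) says that $\Pi(z)[v,e]<0$ for all nonzero $(y,e)$ with

$$v=cy-Ne,\qquad(1-g(z))\,y=p^\top e. \tag{11}$$

**Lemma 3.** For a nondegenerate network there is a complex vector $\xi^0$ with $p^\top\xi^0=0$, $|\xi^0_j|\le1$ and

$$\Gamma:=\sum_jR_{jj}b_j>0,\qquad\text{where } b_j:=\operatorname{Im}\big(\overline{(N\xi^0)_j}\,\xi^0_j\big).$$

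*Proof.* For $\xi^0=a+\mathrm ia'$ we have $\Gamma=a'^\top\Omega a$, where $\Omega=RN-N^\top R$. It suffices to show that the skew form $\Omega$ does not vanish on $p^\perp$.

If $\ell=2$, then $\operatorname{rank}\Omega=2\operatorname{rank}W^2\ge4$. A skew form that vanishes on a hyperplane has rank at most two.

If $\ell\ge3$, let $c^{[i]}$ be $c$ with all layers except the $i$th set to zero. Then $c^{[i]\top}\Omega c^{[k]}=\operatorname{sign}(i-k)$. The vectors $a=c^{[1]}-c^{[2]}$ and $a'=c^{[2]}-c^{[3]}$ lie in $p^\perp$ and give $a'^\top\Omega a=1$. ∎

### C. Two Families of Test Signals

Assume the network is nondegenerate. Fix a real $\xi$ with $p^\top\xi=0$ and $0<|\xi_j|\le1$ for all $j$. This is possible because $p$ is positive and has at least two entries. Let $r>0$ be a small constant, to be chosen from the network alone. Define $\delta$, $t_0$ and $I$ by

$$\varepsilon=\tfrac12\Gamma r^2\delta^4,\qquad t_0=\tfrac1{32},\qquad I=[\tfrac1{64},\tfrac1{16}].$$

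Asymptotic notation refers to $\varepsilon\to0$. Its constants depend on the network and on $r$, and never on a multiplier.

Let $q$ be the integer nearest to $2\pi/(\varepsilon\sqrt{1-\ell t_0\delta^2})$. Put $\omega=2\pi/q$ and $z=e^{\mathrm i\omega}$. Then

$$\operatorname{Re}g(z)=1-\ell t_0\delta^2+O(\varepsilon),\qquad\sin\omega=\varepsilon(1+o(1)). \tag{12}$$

The first family closes the loop at $z$, although each neuron has an almost real gain.

**Lemma 4.** For small $\varepsilon$ and any real numbers $|\iota_j|\le\varepsilon\delta$, there are vectors $v_j,f_j\in\mathbb C^3$ and $\theta\in(0,r)$ such that

$$v_j=(c_j,0,0)+o(1),\quad f_j=(t_0c_j,\ r\xi_j,\ \theta\xi_j^0)+o(1),\quad\operatorname{Im}\langle v_j,f_j\rangle=\iota_j .$$

Moreover, each of the three coordinates of $y=(1,0,0)$, $v$ and $e=\delta^2f$ satisfies (11) at $z$.

*Proof.* Put $t=(1-\operatorname{Re}g(z))/(\ell\delta^2)$, which equals $t_0+O(\delta^2)$ by (12). For a real vector $\chi$ to be determined, set

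$$f_j=(tc_j+\mathrm i\chi_j,\ r\xi_j,\ \theta\xi^0_j),\qquad v=cy-\delta^2Nf.$$

Then (11) reduces to $p^\top\chi=\delta^{-2}\sin\omega$. Direct computation gives

$$\operatorname{Im}\langle v_j,f_j\rangle=\big(c_j-\delta^2t(Nc)_j\big)\chi_j+\delta^2tc_j(N\chi)_j-\delta^2\theta^2b_j .$$

The remaining requirement is thus a linear system $\Xi\chi=\iota+\delta^2\theta^2b$, with $\Xi=\operatorname{diag}(c)+O(\delta^2)$. Since $p^\top\Xi^{-1}b=\Gamma+O(\delta^2)$, both requirements are met by

$$\theta^2=\frac{\delta^{-2}\sin\omega-p^\top\Xi^{-1}\iota}{\delta^2\,p^\top\Xi^{-1}b}=\frac{r^2}{2}+o(1).$$

This choice gives $\chi=O(\delta^2)$. ∎

For a neuron-wise multiplier, write its value at the fixed point $z$ as

$$\Pi_j(z)[v,\delta^2f]=P_{j0}|v|^2+P_{j1}\operatorname{Re}(\bar vf)+P_{j2}|f|^2+\eta_j\operatorname{Im}(\bar vf). \tag{13}$$

Let $P_j(t)=P_{j0}+P_{j1}t+P_{j2}t^2$, and let $\|P_j\|$ be the largest modulus of its coefficients. Put $S=\max_j\|P_j\|$. The second family consists of true input–output pairs of $\tanh$, and shows that $P_j$ is almost nonnegative.

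**Lemma 5.** Suppose all $\bar v_j\ge\delta$, and a Class T multiplier satisfies (3). For small $\varepsilon$,

$$P_j(t)\ge-C\delta^2(S+\varepsilon|\eta_j|)\qquad\text{for all }j\text{ and all }t\in I.$$

*Proof.* Give the real $q$-periodic sequences the norm $\sum_h|\hat v(h)|$, taking the maximum over neurons for vector sequences. This norm is submultiplicative and dominates the supremum norm. By its power series, $\sigma(v):=v-\tanh v$ equals $v^3/3+O(\|v\|^5)$. It has Lipschitz constant $O(\delta^2)$ on the ball of radius $\delta$.

Let $\mathcal L$ be the real convolution operator whose symbol is

$$\frac{cp^\top}{1-g(z^h)}-N\quad(h\not\equiv\pm1),\qquad0\quad(h\equiv\pm1).$$

We have $g(1)=0$. For $h\not\equiv0,\pm1$, the value $g=g(z^h)$ satisfies

$$\operatorname{Re}g\ge2(1+\cos\omega)\operatorname{Re}g(z)\ge2,\qquad|\operatorname{Im}g|\le\varepsilon\sqrt{\operatorname{Re}g}.$$

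Hence $|1-g|\ge\frac12\operatorname{Re}g\ge1$ and $|\operatorname{Im}(1-g)^{-1}|\le2\varepsilon$. Let $\mathcal L_0$ be the operator whose symbol is the real part of that of $\mathcal L$. Then $\|\mathcal L\|=O(1)$ and $\|\mathcal L-\mathcal L_0\|=O(\varepsilon)$, and $\mathcal L_0$ preserves even sequences.

Fix $j$ and $t\in I$, and put $a=2\delta\sqrt t\in[\delta/4,\delta/2]$. Let $\mathbf 1_j$ be the $j$th coordinate vector. By the contraction principle,

$$v=a\cos(\omega k)\,\mathbf 1_j+\mathcal L\sigma(v)$$

has a unique solution in the ball of radius $\delta$. Its second term is $O(\delta^3)$. The solution with $\mathcal L_0$ in place of $\mathcal L$ is even, so it and its image under $\sigma$ have real Fourier coefficients. The two solutions differ by $O(\varepsilon\delta^3)$, and their images by $O(\varepsilon\delta^5)$.

Put $e=\sigma(v)$ and write $\hat e(1)=(a/2)\delta^2f$. The first Fourier coefficient of $\cos^3(\omega k)$ is $3/8$, so

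$$\hat v(1)=\tfrac a2\mathbf 1_j,\quad f_j=t+O(\delta^2),\quad\operatorname{Im}f_j=O(\varepsilon\delta^2),\quad f_{j'}=O(\delta^6)\ \ (j'\ne j).$$

For $h\not\equiv\pm1$, the pair $(\hat v(h),\hat e(h))$ satisfies (11) at $z^h$, with $y=p^\top\hat e(h)/(1-g(z^h))$. By (3), these harmonics contribute at most zero to the sum of (9) over all neurons. The harmonics $\pm1$ contribute equally. Hence $\Pi(z)[\mathbf 1_j,\delta^2f]\ge0$, and substitution in (13) proves the claim. ∎

### D. Certifiable Range

**Theorem 3.** Under Assumption 1 there is a constant $C$ such that the following hold for all sufficiently small $\varepsilon$.

(a) The ROA is $\mathbb R^2$.

(b) If $\ell=1$, then (2) is feasible for every $\delta_v$ with sector and off-by-one constraints.

(c) With sector constraints alone, (2) is feasible for $\delta_v\le\varepsilon^{1/2}/C$ and infeasible for $\delta_v>C\varepsilon^{1/2}$.

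(d) With neuron-wise IQCs of one-step memory, (2) is feasible for $\delta_v\le\varepsilon^{1/4}/C$. The certified ellipsoid contains the disk of radius $\delta_v/C$.

(e) If the network is nondegenerate and $\delta_v>C\varepsilon^{1/4}$, then no Class T multiplier satisfies (3). If also the $c_j$ are distinct, then no Class S multiplier does.

*Proof.* From (8), $s^+-s=-\varepsilon(\varepsilon s^++u)$. Put $Z=(s^+)^2+(\varepsilon s^++u)^2$. Then

$$(s^+)^2-s^2+2\varepsilon us^++\varepsilon^2(s^+)^2=-\varepsilon^2Z. \tag{14}$$

Also $y=(\varepsilon s^++u)-\varepsilon s^++p^\top e$ and $s=s^++\varepsilon(\varepsilon s^++u)$. These give

$$Z\ge\tfrac15(y^2+s^2)-(p^\top e)^2. \tag{15}$$

*Part (a).* Positivity of the weights gives $0<\mathcal K'\le1$. The function $E=s^2+2\int_0^y\mathcal K$ is positive definite and radially unbounded. By (14), $E^+-E\le-\varepsilon^2Z$. Along the closed loop, $Z$ vanishes only at the origin.

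*Part (b).* Take $V=s^2+\sum_jR_{jj}F_j$, with the off-by-one weights from (6) multiplied by $R_{jj}$. Here $u=p^\top w$ and $p^\top c=1$. By (6) and (14), the left side of (2) becomes

$$-\varepsilon^2Z-\sum_jR_{jj}(1+\vartheta_j)(\psi_j+e_j)^2.$$

This form is negative semidefinite, with kernel $s=u=0$, $\psi=-e$. On the kernel,

$$\sum_j\frac{R_{jj}Q_j^{\rm sec}}{1+\alpha_j}=yu-\sum_jR_{jj}\frac{w_j^2+\alpha_jv_j^2}{1+\alpha_j}$$

is negative definite. By Finsler's lemma, adding a small multiple of this sum gives (2).

*Part (c).* Let $\mu=\max_j\tanh^2\bar v_j\le C\delta_v^2$. All slopes and sectors lie in $[1-\mu,1]$. If $\mu$ is small and $\mu_j\in[0,\mu]$, then (10) gives

$$\sum_je_j(\mu_jv_j-e_j)\le C\mu^2y^2-\tfrac12|e|^2. \tag{16}$$

With $\mu_j=1-\alpha_j$, the left side is $\sum_jQ_j^{\rm sec}$. For $H=y^2+s^2$, (14) gives

$$H^+-H=-\varepsilon^2Z+2\varepsilon s^+p^\top e. \tag{17}$$

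By (15), this is at most $-\varepsilon^2H/10+3(p^\top e)^2$. Add a large fixed multiple of (16). The result is negative definite when $\mu/\varepsilon$ is below a constant.

For the converse, let $\alpha=\tanh(\delta_v)/\delta_v$. Choose a point $z'$ of the unit circle with $\operatorname{Re}g(z')=(1+\alpha)/2$. Then $|\operatorname{Im}g(z')|\le\varepsilon$. If $1-\alpha\ge2\varepsilon$, then $g(z')$ lies in the disk with diameter $[\alpha,1]$. Give the first-layer neurons the complex gain $g(z')$, and all others the gain $1$. This closes the loop and makes every sector form nonnegative, contradicting (3). Hence $1-\alpha<2\varepsilon$, and so $\delta_v\le C\varepsilon^{1/2}$.

*Part (d).* Let the filter states $v_-,e_-$ store the previous values of $v,e$, starting from zero. Write $\Delta v=v-v_-$ and $\Delta e=e-e_-$. For each neuron use the three hard IQCs

$$e_j(\mu v_j-e_j),\qquad\Delta e_j(\mu\Delta v_j-\Delta e_j),\qquad\Delta e_j(\mu v_j-e_j).$$

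The first two are nonnegative at every step, by the slope bounds. The third is $Q^{\rm off}$ with $m=1-\mu$.

Put $a=v_--c(y-\varepsilon s)+Ne_-$. Then $a^+=0$ and $\Delta v=\varepsilon cs-N\Delta e-a$. Take

$$V=H-2y\,p^\top e_-+\mu^{-1}e_-^\top Re_-+|a|^2 .$$

Since $p^\top R^{-1}p=\ell$, this form is positive definite and at least $y^2/2$ when $\mu\ell\le1/2$. By (17) and $Rc=p$,

$$V^+-V+\tfrac2\mu\Delta e^\top R(\mu v-e)=-\varepsilon^2Z-|a|^2-2\Delta e^\top RNe-\tfrac1\mu\Delta e^\top R\Delta e .$$

By (15), the right side is at most

$$-\tfrac15\varepsilon^2H-|a|^2+C_1\big(\varepsilon|e|^2+\varepsilon^{-1}|\Delta e|^2\big)$$

for a constant $C_1$. As in (16),

$$\Delta e^\top(\mu\Delta v-\Delta e)\le C\mu^2(\varepsilon^2s^2+|a|^2)-\tfrac12|\Delta e|^2. \tag{18}$$

Add $(2C_1+2)\varepsilon$ times (16), with $\mu_j=\mu$, and $(2C_1+2)/\varepsilon$ times (18). The total is at most

$$-(\tfrac15\varepsilon^2-C\varepsilon\mu^2)H-(1-C\mu^2/\varepsilon)|a|^2-\varepsilon|e|^2-\varepsilon^{-1}|\Delta e|^2 .$$

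The variables $(y,s,a,e,\Delta e)$ are linear coordinates for $(\zeta,w)$. Thus (2) holds when $\mu^2/\varepsilon$ is below a constant. Finally, $V\ge y^2/2$ everywhere, and $V\le CH$ at zero filter state. A sublevel set of $V$ therefore respects the first-layer box and contains the stated disk.

*Part (e).* We show that (3) fails when all $\bar v_j\ge\delta$. This suffices, because $\delta$ is a constant multiple of $\varepsilon^{1/4}$ and $\bar v_j\ge C^{-1}\min(\delta_v,1)$.

Take the signals of Lemma 4, and let $\Sigma(\Pi)$ be the sum of $\Pi(z)[v,\delta^2f]$ over their three coordinates. Condition (3) would give $\Sigma(\Pi)<0$. We prove $\Sigma(\Pi)\ge0$. Define

$$t_j=\frac{\operatorname{Re}\langle v_j,f_j\rangle}{|v_j|^2},\qquad\rho_j^2=\frac{|f_j|^2}{|v_j|^2}-t_j^2 .$$

For small $\varepsilon$, Lemma 4 gives $t_j=t_0+o(1)$ and $r^2\xi_j^2/(2c_j^2)\le\rho_j^2\le3r^2/c_j^2$. Let $X_j$ equal $t_j$ with probability $1/2$, and $t_j\pm\sqrt2\rho_j$ with probability $1/4$ each. For small $r$ these three points lie in $I$, and their spacing is bounded below independently of $\varepsilon$. By (13),

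$$\Sigma(\Pi_j)=|v_j|^2\,\mathbb E\,P_j(X_j)+\eta_j\iota_j . \tag{19}$$

*Class T.* Choose $\iota_j=\varepsilon\delta\operatorname{sign}\eta_j$. By Lemma 5, the quadratic $P_j+C\delta^2(S+\varepsilon|\eta_j|)$ is nonnegative at the three points. By Lagrange interpolation, its mean is at least a constant times its norm. Hence

$$\mathbb E\,P_j(X_j)\ge C^{-1}\|P_j\|-C\delta^2(S+\varepsilon|\eta_j|).$$

Summing (19) gives, for small $\varepsilon$,

$$\Sigma(\Pi)\ge(C^{-1}-C\delta^2)S+\varepsilon(\delta-C\delta^2)\sum_j|\eta_j|\ge0 .$$

*Class S.* Choose $\iota=0$. For small $\delta$, each local sector contains the gains $1-\delta^2t$ with $t\in[0,1/4]$. For type (S1), it follows that $P_j\ge0$ on $I$, and (19) is nonnegative.

For type (S2), split the three coordinates of $(v,e)$ into real and imaginary parts $Y_1,\dots,Y_6$, with $Y_1$ the real part of the first. Since $\Pi(z)$ is real, $\Sigma(\Pi)$ is the average of $\Pi(z)[Y_1\pm Y_2\pm\dots\pm Y_6]$ over all signs. For small $r$ and $\varepsilon$, each of these vectors has $e_j/v_j\in\delta^2I$ for all $j$. Every term of the average is therefore nonnegative.

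For type (S3), put $a_j=v_j-\lambda f_j$, where $\lambda=\delta^2/(1-m)\in[0,4]$. Then $w_j-mv_j=(1-m)a_j$, and $\langle a_j,f_j\rangle$ is real. For small $r$ and $\varepsilon$, the numbers $\langle a_i,f_j\rangle$ are as close as desired to $(1-\lambda t_0)t_0c_ic_j$, uniformly in $\lambda$. Here $i$ and $j$ both index neurons. Since the $c_j$ are distinct,

$$|\langle a_i,f_j\rangle|\le\tfrac12\big(\langle a_i,f_i\rangle+\langle a_j,f_j\rangle\big)\qquad\text{for all }i,j,$$

with equality for $i=j$. The row and column conditions on $M$ now give $\Sigma(\Pi)\ge0$. ∎

**Remark 2.** Part (e) is not caused by interval bound propagation. Its proof shows that some neuron must be restricted to $|v_j|<\delta$, however the intervals are chosen. Each $v_j$ is an increasing odd function of $y$ with positive slope at zero. Any such restriction therefore confines the estimate to $|y|\le C\varepsilon^{1/4}$.

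**Remark 3.** The limits concern the network as given, not the function it computes. Theorem 1 does not cover constraints that couple layers. Theorem 3(e) does not cover sums that mix Classes T and S, or nonquadratic constraints such as those of [9]. The proof of part (a) escapes the limit by treating the whole map $\mathcal K$ as one slope-restricted nonlinearity.

## IV. Examples

### A. Depth allowed by an unstable plant

Consider any plant whose matrix $A$ is not Schur, such as a linearized inverted pendulum, and a bias-free $\tanh$ network of any width. Suppose every neuron has an interval of half-width at least $\bar v$. Theorem 1 bounds the number of hidden layers as follows.

| $\bar v$ | angle per layer | static certificate | any layer-wise certificate |
|---|---|---|---|
| 1 | at least 0.135 | $\ell\le11$ | $\ell\le23$ |
| 2 | at least 0.357 | $\ell\le4$ | $\ell\le8$ |
| 5 | at least 0.729 | $\ell\le2$ | $\ell\le4$ |

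### B. A four-neuron controller

Apply to (8) the network

$$W^1=\begin{bmatrix}1\\2\end{bmatrix},\qquad W^2=\begin{bmatrix}1&1\\2&1\end{bmatrix},\qquad W^3=\tfrac17\begin{bmatrix}1&1\end{bmatrix}.$$

Here $c=(1,2,3,4)$, $\mathcal K'(0)=1$ and $\operatorname{rank}W^2=2$, so parts (a), (c), (d) and (e) of Theorem 3 apply. The loop is globally asymptotically stable. Sector constraints reach $\delta_v$ of order $\varepsilon^{1/2}$, and one step of memory reaches order $\varepsilon^{1/4}$. No multiplier of Class T or Class S improves that order.

The same conclusions hold for two hidden layers of 32 neurons, the sizes used in [1], for almost every choice of positive weights normalized by $\mathcal K'(0)=1$.
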